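# Adaptive Scan for Atomic Force Microscopy: Order-Optimal Deterministic Tracking of the Scan Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive-scan Atomic Force Microscopy (AFM), the scan rate must follow the maximiser of an unknown performance metric that drifts over a frame of $N$ lines. Wang et al. proved semi-global practical stability for a dither-based adaptation law. Here a sampled search law is analysed for the same plant and measurement. Suppose that the loops settle exponentially, that steady-state regulation errors on neighbouring lines differ by $O(1/N)$, and that the metric has a single peak with at least quadratic fall-off. The tracking error is then $O(\sqrt{\ln N/N})$. It improves to $O(\ln N/N)$ if, in addition, the second line differences of the metric are $O(1/N^2)$ and the optimum moves by $O(1/N)$ per line. These accuracies are reached from every initial state, and within $O(\ln^2N)$ lines if the initial state error is at most $N$. For deterministic laws driven by the regulation error, both orders, including the logarithms, are shown to be optimal in the worst case over these classes during the first frame.

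## I. Introduction

An atomic force microscope builds an image by moving a probe over a sample line by line while a vertical feedback loop regulates the contact force. Faster motion shortens the experiment but tends to enlarge the regulation error. The best compromise depends on the local topography, which has motivated rules that change the scan speed during imaging [2].

Wang, Ruppert, Manzie, Nešić and Yong [1] posed this adaptation as the online maximisation of a line-based metric, building on the extremum-seeking (ES) scheme of [3]. Their main theorem states that any accuracy is eventually reached from a given bounded set of initial conditions. For this, three controller parameters are made small in turn, and the number of lines $N$ is then made large. The theorem does not say how the error depends on $N$, whether the accuracy is reached before the image is complete, or how well any other law could do.

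Related results address parts of these questions. Semi-global practical stability for general time-varying steady-state responses is proved in [4]. For static maps, a moving optimum can be tracked exactly with growing gains and frequencies [5]. Quantitative bounds without plant dynamics are known for randomised zeroth-order methods [6] and for direct search [7], [8]. In particular, [8] bounds the smallest expected gradient norm along the iterates by a quantity of the order of the square root of the drift. A lower bound for online methods with gradient measurements is given in [9]. These results do not determine the accuracy attainable when the metric is observed through an AFM.

The law used below is assembled from familiar ideas. Holding the input until the plant settles is the basis of sampled-data ES [10], [11], and the shrinking stencil comes from pattern search [12]. In photovoltaic power tracking, a step proportional to the square root of the drift was proposed in [13], and extra samples were used to cancel drift in [14]. The lower bound follows the resisting-oracle principle of [15]. The difficulty there is that the adversary must consist of a static sample and a time-invariant vertical loop.

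This paper strengthens the guarantee of [1] in three ways, by changing the adaptation law while keeping the plant and the metric. Firstly, practical convergence becomes global for Lipschitz samples, and the slow-variation hypothesis [1, Assumption 5] is removed. Secondly, the error and the settling time are bounded explicitly. For a quadratic peak the error is $O(\sqrt{\ln N/N})$, or $O(\ln N/N)$ under smooth drift, whereas the estimates written in [1] give at best order $N^{-1/10}$. Thirdly, matching first-frame lower bounds are proved for deterministic laws driven by the regulation error.

Section II describes the model and relates the assumptions to those of [1]. Section III presents the law and its guarantee, Section IV gives the lower bounds, and Section V concludes. Proofs are collected in the appendices.

## II. Problem Formulation

### A. System Model

Let $\epsilon>0$ be the scan rate, and define the scan progress $\tau$ by $\dot\tau=\epsilon$, $\tau(0)=0$. Units are chosen so that one line has length one in $\tau$. Write $\Delta y(\tau)=y(\tau+1)-y(\tau)$, and let $\|y\|$ be the supremum norm on $\mathbb R$.

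With the XY and Z loops closed, the model of [1] reads

$$\dot\xi=A(\epsilon,N)\xi+B(\epsilon,N)r(\tau),\qquad p=H\xi,\tag{1}$$

$$\dot\zeta=A_z\zeta+B_zf_s(p),\qquad e_z=H_z\zeta+f_s(p).\tag{2}$$

Here $r$ is the scan pattern, $p\in\mathbb R^2$ the lateral position, $f_s$ the unknown topography and $e_z$ the regulation error. Put $x=(\xi,\zeta)$. Signals are regarded as functions of $\tau$ unless stated otherwise.

Fix an interval of rates $I=[\epsilon_-,\epsilon_+]\subset(0,\infty)$ of length $|I|>0$, and constants $C\ge1$ and $\lambda,E>0$.

**Assumption 1.** For each constant $\epsilon\in I$ there is a steady-state solution $\bar x_\epsilon$ on $\mathbb R$, with regulation error $\bar e_\epsilon$. Every solution at this rate satisfies, for $\tau\ge\tau_0$,

$$|x(\tau)-\bar x_\epsilon(\tau)|\le Ce^{-\lambda(\tau-\tau_0)}|x(\tau_0)-\bar x_\epsilon(\tau_0)|.\tag{3}$$

Moreover, $|e_z-\bar e_\epsilon|\le C|x-\bar x_\epsilon|$, $\|\bar e_\epsilon\|\le E$ and $\|\bar x_\epsilon-\bar x_{\epsilon'}\|\le C|\epsilon-\epsilon'|$.

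**Assumption 2.** $\|\Delta\bar e_\epsilon\|\le C/N$ for all $\epsilon\in I$.

### B. Definition of Performance Function

Fix $\ell\in[1,\infty]$ and $\tau_\phi\in[0,1]$. As in [1], the measured metric and its steady-state value are

$$\begin{aligned}q(\tau)&=g_e\big(\|e_z\|_{L^\ell[\tau-1,\tau]}\big)+g_s\big(\epsilon(\tau-\tau_\phi)\big),\\ \bar J(\epsilon,\tau)&=g_e\big(\|\bar e_\epsilon\|_{L^\ell[\tau-1,\tau]}\big)+g_s(\epsilon).\end{aligned}\tag{4}$$

**Assumption 3.** The function $g_e$ is $C$-Lipschitz on $[0,E+1]$. For each $\tau$, $\bar J(\cdot,\tau)$ has a maximiser $\epsilon^*(\tau)$ on $I$. There is $\varphi\in\mathcal K$ such that

$$\bar J(u,\tau)-\bar J(v,\tau)\ge\varphi(|u-v|)\tag{5}$$

whenever $v\in I$ and $u$ lies in the closed interval between $\epsilon^*(\tau)$ and $v$.

For comparison, Assumptions 1–4 of [1] provide the following, with $f_s$ and $g_e$ smooth:

- a steady state $\bar x_\epsilon$ with $p=r$;
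- a strict Lyapunov function for $x-\bar x_\epsilon$ whose comparison functions do not depend on $\epsilon$ or $N$;
- the inequality in Assumption 2;
- a function $\alpha_J\in\mathcal K$ with $(\epsilon-\epsilon^*)\,\partial_\epsilon\bar J\le-\alpha_J(|\epsilon-\epsilon^*|)$.

The proof in [1] also treats $\bar x_\epsilon$ and $\partial_\epsilon\bar x_\epsilon$ as bounded uniformly in $N$.

**Proposition 1.** Suppose that these properties and bounds hold on $I$, that $I$ contains the optimal rates, and that $f_s$ is Lipschitz. Then Assumptions 1–3 hold with $C,\lambda,E,\varphi$ independent of $N$. If $\alpha_J(s)\ge2\mu s^2$, one may take $\varphi(s)=\mu s^2$.

*Proof:* See Appendix A. ∎

*Remark 1.* Exponential settling is therefore already implied by the hypotheses of [1]. A smooth sample is Lipschitz on every bounded region. The global condition is imposed here so that arbitrary initial states can be treated.

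The remaining hypothesis of [1], its Assumption 5, requires $\partial_\tau\bar J$ and $d\epsilon^*/d\tau$ to exist and be $O(1/N)$. The first bound below does not use it. The second, sharper bound uses the following condition.

**Assumption 4 (smooth drift).** For all $\epsilon\in I$ and all $\tau,\tau'$,

$$\|\Delta^2\bar J(\epsilon,\cdot)\|\le\frac C{N^2},\qquad|\epsilon^*(\tau)-\epsilon^*(\tau')|\le\frac{C(1+|\tau-\tau'|)}N.$$

**Proposition 2.** In the setting of Proposition 1, let [1, Assumption 5] hold. Suppose that $f_s$ is a fixed $C^2$ function, that $\|\Delta^jr\|=O(N^{-j})$ for $j=0,1,2$, that $2\le\ell<\infty$, and that $g_e(s)=G(s^\ell)$ with $G\in C^2[0,\infty)$. Then Assumption 4 holds with a constant independent of $N$.

*Proof:* See Appendix A. ∎

*Remark 2.* The sinusoidal raster and spiral patterns of [1] satisfy the condition on $r$. The case $\ell=\infty$ is covered by Proposition 1 but not by Proposition 2.

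## III. Adaptation Law Design

### A. Extremum-Seeking Controller

The law has two parameters, an integer hold length $T\ge2$ and a final step $h\in(0,|I|/2]$. It runs in cycles $k=0,1,\dots$ of $5T$ lines, with steps

$$h_k=\max\{h,\ (3/4)^k|I|/2\}.\tag{6}$$

The first centre $c_0$ is the midpoint of $I$. In cycle $k$, the five rates

$$c_k-h_k,\quad c_k,\quad c_k+h_k,\quad c_k,\quad c_k-h_k\tag{7}$$

are applied in turn, each on a *hold* of the form $(iT,(i+1)T]$. Let $q_1,\dots,q_5$ be the values of $q$ at the ends of these holds. The rates $c_k-h_k$, $c_k$ and $c_k+h_k$ receive the respective scores

$$\tfrac12(q_1+q_5),\qquad\tfrac12(q_2+q_4),\qquad q_3.\tag{8}$$

Let $b_k$ be a rate with the highest score. The next centre $c_{k+1}$ is the projection of $b_k$ onto $[\epsilon_-+h_{k+1},\epsilon_+-h_{k+1}]$.

*Remark 3.* The symmetric order in (7) centres all three scores on the same instant, $\tau_k=5kT+3T$. A drift that is linear in $\tau$ therefore cancels.

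### B. Stability Analysis

Define $\tilde x(\tau)=x(\tau)-\bar x_{\epsilon(\tau)}(\tau)$.

**Theorem 1.** Let Assumptions 1–3 hold, let $N\ge\max\{2,C^3,2C|I|\}$, and set $T=1+\lceil4\lambda^{-1}\ln N\rceil$. Suppose that $h\in(0,|I|/2]$ satisfies

$$\varphi(h/2)\ge7C^2T/N,\tag{9}$$

or else that Assumption 4 holds and

$$h\ge12CT/N,\qquad\varphi(h)\ge7CT^2/N^2.\tag{10}$$

Then, for every initial state, the law (6)–(8) gives $\epsilon(\tau)\in I$ and $|\tilde x(\tau)|\le C\max\{|\tilde x(0^+)|,2C|I|\}$ for all $\tau>0$. There is also a finite $\tau_s$ such that

$$|\epsilon(\tau)-\epsilon^*(\tau)|\le\tfrac72h,\qquad|\tilde x(\tau)|\le C^2(h+N^{-3})\tag{11}$$

for all $\tau>\tau_s$. If $|\tilde x(0^+)|\le N$, one may take

$$\tau_s=5T\Big(1+\Big\lceil\log_{4/3}\frac{|I|}{2h}\Big\rceil\Big).\tag{12}$$

*Proof:* See Appendix B. ∎

**Corollary 1.** Let Assumptions 1–3 hold with $I,C,\lambda,E,\varphi$ independent of $N$, and let $N$ be large.

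1. With $h=2\varphi^{-1}(7C^2T/N)$, both bounds in (11) tend to zero as $N\to\infty$.
2. If $\varphi(s)=\mu s^2$, this choice makes both bounds $O(\sqrt{\ln N/N})$.
3. If $\varphi(s)=\mu s^2$ and Assumption 4 holds, the choice $h=(12C+\sqrt{7C/\mu})\,T/N$ makes both bounds $O(\ln N/N)$.

In cases 2 and 3, $\tau_s=O(\ln^2N)$ whenever $|\tilde x(0^+)|\le N$.

*Remark 4.* Case 1 gives the practical convergence of [1, Theorem 1], with a tuning that does not depend on the initial state. In cases 2 and 3 the transient occupies a vanishing fraction of the first frame. Note that (11) concerns the applied rate, so the probing is included.

*Remark 5.* The residual term in [1, Proposition 2] is $\alpha_J^{-1}$ of a multiple of $a+\omega+\delta+(a^2\omega\delta N)^{-1}$, where $a,\omega,\delta$ are the controller parameters. This sum is always at least $N^{-1/5}$. For quadratic $\alpha_J$, that bound is thus no better than order $N^{-1/10}$. This compares the guarantees only. No new upper bound is claimed for the sinusoidal law itself.

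## IV. Performance Limits

Identify $\mathbb R^2$ with $\mathbb C$, and consider the spiral scan of [1],

$$r(\tau)=\sin\Big(\frac{\pi\tau}{2N}\Big)e^{2\pi i\tau},$$

whose first frame is $0\le\tau\le N$. Take $I=[1/2,3/2]$, $\ell=2$, $g_e(s)=-s^2$ and $g_s(\epsilon)=-(\epsilon-1)^2$.

A law is called *admissible* if it is deterministic and causal, and yields a unique closed-loop solution on the frame. It may use $e_z$, $q$ and all XY signals, but not the internal signals of the Z loop. It may know $N$ and all constants in the assumptions.

**Theorem 2.** There are constants $C,\lambda,E,N_0$ with the following property. Let $m\in\{1,2\}$ and $N\ge N_0$. For every admissible law there exist a plant (1)–(2), a Lipschitz sample and an initial state within distance $C$ of each $\bar x_\epsilon(0)$ such that:

- Assumptions 1–3 hold with $\varphi(s)=s^2/2$;
- $|\partial_\tau\bar J|\le C/N$ on $I$, and $|d\epsilon^*/d\tau|\le C/N$;
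- Assumption 4 holds if $m=2$;
- the closed loop satisfies

$$\sup_{N/2\le\tau\le N}|\epsilon(\tau)-\epsilon^*(\tau)|\ge\Big(\frac{\ln N}{3N}\Big)^{m/2}.\tag{13}$$

*Proof:* See Appendix C. ∎

**Corollary 2.** For this scan pattern, metric and set of constants, and initial state errors at most $C$, the smallest worst-case error of an admissible law on $[N/2,N]$ is $\Theta(\sqrt{\ln N/N})$ under Assumptions 1–3. It is $\Theta(\ln N/N)$ under Assumptions 1–4.

*Remark 6.* The logarithm has the following origin. A loop with a fixed decay rate can postpone an effect of size $\rho$ by about $\ln(1/\rho)$ lines. A law that stays within $\rho$ of the optimum changes the metric by only about $\rho^2$. During the delay, the drift of the sample can cancel that change.

*Remark 7.* Theorem 2 is a worst-case statement about the classes defined by the assumptions. Its Z loops have small gain and $O(\ln N)$ states, and its sample depends on $N$ and on the law. It does not exclude a better order for a fixed plant, for the smaller class of Proposition 2, in later frames, or with randomisation.

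## V. Conclusion

For exponentially settling loops, similar neighbouring lines and a quadratic peak, a sampled search tracks the optimal scan rate to order $\sqrt{\ln N/N}$, and to order $\ln N/N$ under smooth drift. No admissible law improves either order in the worst case over the first frame. The results are theoretical. The tuning uses bounds on $C$, $\lambda$ and $\varphi$, and the rate changes in steps, whose effect on the contact force should be assessed before use on an instrument.

## Appendix A: Verification of the Assumptions

### A. Proof of Proposition 1

The Lyapunov comparison argument [16, Theorem 4.9] gives $|\tilde x(\tau)|\le\beta(|\tilde x(0)|,\tau)$ at constant rate, where $\beta\in\mathcal{KL}$ depends only on the comparison functions.

The XY error obeys a linear time-invariant equation, and so does the Z error when the XY error vanishes. Both transition matrices therefore have norm at most $\beta(1,\tau)$. This is at most $1/2$ at some fixed $\tau$, so both decay exponentially, uniformly in $\epsilon$ and $N$.

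In the $\tau$-timescale, the coupling term is $\epsilon^{-1}B_z(f_s(H\xi)-f_s(H\bar\xi_\epsilon))$. On $I$ it is bounded by a constant times $|\xi-\bar\xi_\epsilon|$. Variation of constants gives (3), with a smaller exponent if necessary. The rest of Assumption 1 follows from the bounds on $\bar x_\epsilon$ and $\partial_\epsilon\bar x_\epsilon$ and the Lipschitz property of $f_s$. Assumption 2 is given, and $g_e$ is Lipschitz on compact intervals.

For (5), put $a=|u-\epsilon^*|$ and $s=|u-v|$. Then

$$\bar J(u,\tau)-\bar J(v,\tau)\ge\int_a^{a+s}\frac{\alpha_J(y)}y\,dy\ge\frac{s\,\alpha_J(s/2)}{2|I|}.$$

If $\alpha_J(y)\ge2\mu y^2$, the integral is at least $\mu s^2$. ∎

### B. Proof of Proposition 2

With $d=f_s\circ r$, the bounded steady state of (2) is

$$\bar\zeta_\epsilon(\tau)=\int_0^\infty e^{A_zu}B_z\,d(\tau-\epsilon u)\,du.\tag{14}$$

The linear map $d\mapsto\bar e_\epsilon$ is thus uniformly bounded and commutes with $\Delta$.

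If $F$ is $C^2$ on a compact convex set containing the values of $y$, Taylor's formula gives

$$\|\Delta^2(F\circ y)\|\le\sup|F'|\,\|\Delta^2y\|+\sup|F''|\,\|\Delta y\|^2.\tag{15}$$

Hence the bounds $\|\Delta^jy\|=O(N^{-j})$, $j=0,1,2$, pass successively from $r$ to $d$, $\bar e_\epsilon$, $|\bar e_\epsilon|^\ell$, its moving integral, and finally $\bar J$. The bound on $\epsilon^*$ follows from [1, Assumption 5]. ∎

## Appendix B: Proof of Theorem 1

The plant error and the search error are bounded separately and then combined. Let $\epsilon_i$ be the rate on hold $i$, and put $X_i=|\tilde x((iT)^+)|$. Call the hold *regular* if $X_i\le N$. Let $D_k=|c_k-\epsilon^*(\tau_k)|$. The hypotheses of Theorem 1 are in force throughout.

**Proposition 3.** For all $i$,

$$X_{i+1}\le CN^{-4}X_i+C|\epsilon_{i+1}-\epsilon_i|.\tag{16}$$

At the end $\tau$ of a regular hold $i$, $|q(\tau)-\bar J(\epsilon_i,\tau)|\le N^{-2}$.

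**Proposition 4.** If $|\tau-\tau'|\le5T$, then $|\epsilon^*(\tau)-\epsilon^*(\tau')|\le h/2$.

**Proposition 5.** If all holds of cycle $k$ are regular, then

$$D_{k+1}\le\max\{h_k,D_k-h_k\}+h/2.\tag{17}$$

### A. Proof of Proposition 3

The choice of $T$ gives $e^{-\lambda(T-1)}\le N^{-4}$. By (3), $|\tilde x|\le CN^{-4}X_i$ on the last line of hold $i$. At the switch, $x$ is continuous and the steady state changes by at most $C|\epsilon_{i+1}-\epsilon_i|$. This proves (16).

On the last line of a regular hold, $|e_z-\bar e_{\epsilon_i}|\le C^2N^{-3}\le1$. At its end, $\epsilon(\tau-\tau_\phi)=\epsilon_i$. The triangle inequality in $L^\ell$ and the Lipschitz bound on $g_e$ give an error of at most $C^3N^{-3}\le N^{-2}$. ∎

### B. Proof of Proposition 4

Let $0\le s\le1$ and restrict $\bar e_\epsilon$ to $[\tau+s-1,\tau+s]$. Translate its part on $[\tau,\tau+s]$ back by one line. The resulting function on $[\tau-1,\tau]$ has the same $L^\ell$ norm, and by Assumption 2 it differs from $\bar e_\epsilon$ by at most $C/N$. Applying $g_e$ and iterating gives

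$$|\bar J(\epsilon,\tau)-\bar J(\epsilon,\tau')|\le C^2\lceil|\tau-\tau'|\rceil/N.\tag{18}$$

Put $u=\epsilon^*(\tau)$ and $v=\epsilon^*(\tau')$. Adding (5) at the two instants yields

$$2\varphi(|u-v|)\le\bar J(u,\tau)-\bar J(u,\tau')+\bar J(v,\tau')-\bar J(v,\tau)\le10C^2T/N.$$

Under (9) this implies $|u-v|\le h/2$. Under (10), Assumption 4 gives $|u-v|\le6CT/N\le h/2$ directly. ∎

### C. Proof of Proposition 5

The five readings are taken at $\tau_k+jT$, $-2\le j\le2$. Let $\sigma$ be the largest difference, in absolute value, between the score of a probed rate $u$ and $\bar J(u,\tau_k)$. By Proposition 3 and (18),

$$\sigma\le2C^2T/N+N^{-2}\le3C^2T/N.$$

For a positive integer $M$, the expression $y(\tau+M)-2y(\tau)+y(\tau-M)$ is a sum of $M^2$ values of $\Delta^2y$. Under Assumption 4, taking $M=T$ and $M=2T$ therefore gives

$$\sigma\le2CT^2/N^2+N^{-2}\le3CT^2/N^2.$$

With either tuning, $2\sigma<\varphi(h)\le\varphi(h_k)$.

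Write $u^*=\epsilon^*(\tau_k)$ and suppose $|b_k-u^*|>h_k$. Let $b'$ be the point at distance $h_k$ from $b_k$ towards $u^*$. By (5), $\bar J(b',\tau_k)-\bar J(b_k,\tau_k)>2\sigma$. Had $b'$ been probed, it would have scored higher than $b_k$. So $b_k$ is an outer probe and $u^*$ lies beyond it, which means $|b_k-u^*|=D_k-h_k$. In all cases,

$$|b_k-u^*|\le\max\{h_k,D_k-h_k\}.$$

For every $u\in I$, the projection satisfies $|c_{k+1}-u|\le\max\{h_{k+1},|b_k-u|\}$. Taking $u=u^*$ and applying Proposition 4 proves (17). ∎

### D. Proof of Main Theorem

All rates lie in $I$ by construction. By (16), $X_{i+1}\le X_i/8+C|I|$, so $X_i\le\max\{X_0,2C|I|\}$. With (3), this gives the uniform bound on $\tilde x$. Since $C|I|\le N/2$, all holds are eventually regular. They are all regular from the start if $X_0\le N$.

Let $k_0=\lceil\log_{4/3}(|I|/(2h))\rceil$, so that $h_k=h$ for $k\ge k_0$. Suppose first that $X_0\le N$. Clearly $D_0\le2h_0$. If $D_k\le2h_k$, then (17) gives

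$$D_{k+1}\le\tfrac32h_k\le2h_{k+1}.$$

Thus $D_k\le2h$ for all $k\ge k_0$. For arbitrary $X_0$, (17) eventually reads $D_{k+1}\le\max\{3h/2,D_k-h/2\}$. Hence $D_k\le2h$ again holds from some cycle onwards.

Consider the cycles from which all holds are regular, $h_k=h$ and $D_k\le2h$. In each of them, Proposition 4 gives

$$|\epsilon(\tau)-\epsilon^*(\tau)|\le h+D_k+h/2\le\tfrac72h.$$

Also $|c_{k+1}-c_k|\le h$, so consecutive rates differ by at most $h$. By (16), $X_i\le C(N^{-3}+h)$ from the second such cycle onwards. Together with (3), this proves (11) and (12). ∎

## Appendix C: Proof of Theorem 2

Two instances, $P_0$ and $P_\theta$, are constructed. If the law tracks well on $P_0$, the sample of $P_\theta$ is chosen to reproduce the same measurements with a different optimum.

Below, $N$ is large. The notation $\lesssim$, $O(\cdot)$ and $o(1)$ is uniform over laws, with constants independent of $N$. Put

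$$n=\lfloor\tfrac14\log_2N\rfloor,\qquad\rho=(n/N)^{m/2},\qquad\theta=2\rho.$$

Then $n\ge\frac13\ln N$, $1/N\le\rho\le n^{-2}$ and $\theta2^n\to0$. It suffices to force an error of at least $\rho$.

### A. The XY Loop

Take the actuator $\dot p=u$, and a controller all of whose matrices are proportional to $\epsilon$. In the $\tau$-timescale this loop does not depend on $\epsilon$. In that timescale, let the controller from $p-r$ to $dp/d\tau$ be the companion realisation of

$$-\frac{Q(s)}{(s+c)\big((s-2\pi i)^2+(\pi/(2N))^2\big)},$$

where $c=4+4\pi i$ and $Q(s)=(s+1)^4-s(s+c)(s-2\pi i)^2$. The degree of $Q$ is at most two. Complex states stand for pairs of real states.

As $N\to\infty$, the closed-loop matrix tends to one with characteristic polynomial $(s+1)^4$. The loop is therefore uniformly exponentially stable. The controller has poles at both frequencies of $r$, so $p=r$ in steady state. The loop is started in that state. Then $p(\tau)=r(\tau)$ for every rate history.

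### B. The Z Loop

Fix a smooth $\chi$, compactly supported in $(0,1)$, with $\chi(1-y)=-\chi(y)$ and $\int y\chi(y)\,dy=1$. For $u\ge0$ define

$$a_j=\frac{\chi(j/n)}{n^2},\qquad\kappa_j(u)=\frac{u^{j-1}e^{-u}}{(j-1)!},\qquad\kappa=\sum_{j=1}^na_j\kappa_j,\qquad K(u)=\kappa(u)\sin2\pi u,$$

and extend these functions by zero. For large $n$, $a_1=a_2=a_3=0$, so $\kappa\in C^2(\mathbb R)$.

Since $\kappa_j'=\kappa_{j-1}-\kappa_j$, differentiating $\kappa$ replaces $a_j$ by $a_{j+1}-a_j$. Each $\kappa_j$ is a probability density with mean $j$ and second moment $j(j+1)$. It follows that

$$\int\kappa=0,\qquad\int u\kappa(u)\,du\to1,\qquad\int u^j|\kappa^{(l)}(u)|\,du\lesssim n^{j-l-1}\quad(0\le j,l\le2).\tag{19}$$

In real time, take the controller $\dot\zeta_0=-\zeta_0+e_z$ with output $\zeta_0$, and the actuator

$$\dot\zeta_1=(2\pi i-1)\zeta_1+\zeta_0,\qquad\dot\zeta_j=(2\pi i-1)\zeta_j+\tfrac12\zeta_{j-1}\quad(2\le j\le n).$$

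Let $Y=\theta\operatorname{Im}\sum_j2^{j-1}a_j\zeta_j$. The actuator output is $p_z=Y+\dot Y$, and $e_z=f_s(p)+p_z$. Because $a_1=0$, $p_z$ is a linear function of $\zeta_1,\dots,\zeta_n$ alone, of norm $O(\theta2^n)=o(1)$.

The impulse response from $\zeta_0$ to $Y$ is $\theta K$, and the factor $1+s$ in $p_z$ cancels the transfer function of the controller. The Z states are started at zero, so

$$e_z=f_s(p)+\theta K*e_z,\tag{20}$$

with convolution in real time.

For $V=2\zeta_0^2+\sum_{j\ge1}|\zeta_j|^2$, the unforced loop satisfies

$$\dot V\le-4\zeta_0^2-\sum_{j\ge1}|\zeta_j|^2+2|\zeta_0||\zeta_1|+4|\zeta_0||p_z|\le-V/4.$$

This is the Z loop of $P_\theta$. That of $P_0$ is obtained by replacing $\theta$ with zero.

For uniformly bounded and uniformly Lipschitz samples, the cascade argument of Appendix A gives (3) for both instances. Formula (14) shows that the steady states are uniformly bounded and uniformly Lipschitz in $\epsilon$. Assumption 1 and the bound on the initial state follow.

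### C. The First Sample

On the unit disc use the polar angle $\vartheta$ and the radial coordinate $s=(2N/\pi)\arcsin|p|$. During the first frame, $s=\tau$ and $\vartheta=2\pi\tau$.

Fix a smooth $\psi$ supported in $[0.55,0.9]$ and equal to one on $[0.6,0.8]$. The sample of $P_0$ is $f_0=\psi(s/N)\cos\vartheta$, extended by zero. It is smooth and independent of $N$. For every rate history, the regulation error of $P_0$ during the first frame is

$$w(\tau)=\psi(\tau/N)\cos2\pi\tau,$$

and its optimum is $\epsilon^*\equiv1$.

Run the law on $P_0$. If $|\epsilon-1|>\rho$ somewhere on $[N/2,N]$, then $P_0$ gives (13). Assume from now on that

$$|\epsilon(\tau)-1|\le\rho\quad\text{on }[N/2,N].\tag{21}$$

### D. The Second Sample

Let $\epsilon^\circ$ equal the recorded rate on $[N/2,N]$ and one elsewhere. Define on $\mathbb R$

$$t^\circ(\tau)=\int_0^\tau\frac{d\sigma}{\epsilon^\circ(\sigma)},\qquad v=w\circ(t^\circ)^{-1},\qquad z=K*v.$$

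For functions of real time, $\Delta$ also denotes the unit difference. One unit of $t^\circ$ advances $\tau$ by $1+O(\rho)$, and $\|\Delta w\|\lesssim1/N$. Hence $\|\Delta v\|\lesssim\rho$. Since $\|\Delta K\|_{L^1}\le\|\kappa'\|_{L^1}$, (19) gives

$$\|\Delta z\|=\|K*\Delta v\|\lesssim\rho/n,\qquad\|\Delta^2z\|=\|\Delta K*\Delta v\|\lesssim\rho/n^2.\tag{22}$$

Next, fix $t$ and let $g(u)$ be either $v(t-u)\sin2\pi u$ or $v(t-u)\cos2\pi u$. Its moving average $\bar g(u)=\int_u^{u+1}g$ has derivative $\Delta g=O(\rho)$. Using $\int\kappa=0$,

$$\Big|\int\kappa g\Big|\le\|\kappa'\|_{L^1}\|g\|+\Big|\int\kappa(u)\big(\bar g(u)-\bar g(0)\big)du\Big|\lesssim n^{-2}+\rho\lesssim n^{-2}.$$

As $K'=\kappa'\sin2\pi u+2\pi\kappa\cos2\pi u$, this shows that $\|z\|+\|\dot z\|\lesssim n^{-2}$. Also $t^\circ(\tau+j)=t^\circ(\tau)+j+O(\rho)$ for $j=1,2$. The bounds in (22) therefore hold for $z\circ t^\circ$ as well.

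Fix a smooth $\psi_1$ equal to one on $(-\infty,0.8]$ and zero on $[0.9,\infty)$, and put

$$W(\tau)=\theta\,\psi_1(\tau/N)\,z(t^\circ(\tau)).$$

This function is supported in $[0.55N,0.9N]$. The product rule for differences gives

$$\|W\|+\operatorname{Lip}W\lesssim\theta,\qquad\|\Delta W\|\lesssim\rho^2/n,\qquad\|\Delta^2W\|\lesssim\rho^2/n^2.$$

By the choice of $\rho$, $\|\Delta^jW\|\lesssim N^{-j}$ for $1\le j\le m$.

To turn $W$ into a static surface, fix a smooth $\gamma\ge0$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\gamma(\cdot-j)=1$. Define

$$F(s,\vartheta)=\sum_{j\in\mathbb Z}\gamma\Big(s-j-\frac\vartheta{2\pi}\Big)W\Big(j+\frac\vartheta{2\pi}\Big),\qquad f_\theta=f_0-F.$$

The function $F$ is $2\pi$-periodic in $\vartheta$, and $F(\tau,2\pi\tau)=W(\tau)$. Since $\sum_j\gamma'(\cdot-j)=0$, one has $|\partial_sF|\lesssim\|\Delta W\|\lesssim1/N$. Also $|\partial_\vartheta F|\lesssim\theta$ almost everywhere. The support of $F$ lies in a fixed annulus away from the centre and rim of the disc, where $|\nabla s|\lesssim N$ and $|\nabla\vartheta|\lesssim1$. So $f_\theta$, extended by zero, is uniformly bounded and uniformly Lipschitz. It is the sample of $P_\theta$.

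Unit differences of $F$ in $s$ are convex combinations of the corresponding differences of $W$. On each interval $[lN,(l+1)N]$, $l\in\mathbb Z$, advancing one line leaves $\vartheta$ unchanged modulo $2\pi$ and shifts $s$ by one in a fixed direction. Both samples vanish along the path near the ends of these intervals. Thus $d_0=f_0\circ r$ and $d_\theta=f_\theta\circ r$ satisfy, on all of $\mathbb R$,

$$\|d_\theta-d_0\|\lesssim\theta,\qquad\|\Delta^jd_0\|+\|\Delta^jd_\theta\|\lesssim N^{-j}\quad(1\le j\le m).\tag{23}$$

### E. Verification of the Remaining Assumptions

On bounded continuous functions, define $(K_\epsilon y)(\tau)=\int K(u)y(\tau-\epsilon u)\,du$. This is convolution with $\epsilon^{-1}K(\cdot/\epsilon)$. Differentiating that kernel in $\epsilon$ and using (19) gives the operator bounds

$$\|\partial_\epsilon^jK_\epsilon\|\lesssim n^{j-1}\qquad(j=0,1,2,\ \epsilon\in I).$$

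The steady-state error of $P_\theta$ is $\bar e_\epsilon=R_\epsilon d_\theta$, where $R_\epsilon=(\mathrm{Id}-\theta K_\epsilon)^{-1}$. Since $\partial_\epsilon R_\epsilon=\theta R_\epsilon(\partial_\epsilon K_\epsilon)R_\epsilon$,

$$\|R_\epsilon-\mathrm{Id}\|\lesssim\theta/n,\qquad\|\partial_\epsilon R_\epsilon\|\lesssim\theta,\qquad\|\partial_\epsilon^2R_\epsilon\|\lesssim\theta n.\tag{24}$$

These operators commute with $\Delta$. Assumption 2 thus follows from (23), and also $\|\Delta\partial_\epsilon\bar e_\epsilon\|\lesssim1/N$.

Now $\bar J=-\int_{\tau-1}^\tau\bar e_\epsilon^2\,d\sigma-(\epsilon-1)^2$, so

$$\partial_\epsilon\bar J(1,\tau)=O(\theta),\qquad\partial_\epsilon^2\bar J=-2+o(1).\tag{25}$$

The maximiser is therefore unique and interior, and Assumption 3 holds with $\varphi(s)=s^2/2$.

The derivative $\partial_\tau\bar J=\bar e_\epsilon(\tau-1)^2-\bar e_\epsilon(\tau)^2$ is $O(1/N)$, and so is its derivative in $\epsilon$. The implicit function theorem gives $|d\epsilon^*/d\tau|\lesssim1/N$. For $m=2$, (15) and (23) give $\|\Delta^2\bar J\|\lesssim N^{-2}$, which completes Assumption 4. The same argument, with $R_\epsilon=\mathrm{Id}$ and $d_0$, covers $P_0$.

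### F. Completion of the Proof

Drive $P_\theta$ with the rate recorded on $P_0$. Its topography signal during the frame is $w-W$. Both $w$ and $W$ vanish before $N/2$, and on $[N/2,N]$ the real clock differs from $t^\circ$ by a constant. By the definition of $W$, the signal $e_z=w$ solves (20) on $[0,0.8N]$. This Volterra equation has only one solution.

All signals available to the law thus agree with those of $P_0$ on this interval. By causality and uniqueness, the closed loop with $P_\theta$ applies the recorded rate there.

It remains to locate the optimum of $P_\theta$ for $\tau\in[0.7N,0.8N]$. Let $\sigma\in[\tau-1,\tau]$. By (23) and (24), $\bar e_1(\sigma)=\cos2\pi\sigma+o(1)$ and

$$\theta^{-1}\partial_\epsilon\bar e_\epsilon(\sigma)\big|_{\epsilon=1}=-\int uK(u)\,d_0'(\sigma-u)\,du+o(1)=2\pi\int uK(u)\sin2\pi(\sigma-u)\,du+o(1).$$

The last step uses $d_0(\sigma-u)=\cos2\pi(\sigma-u)$ for $0\le u\le N/20$, together with $\int_{N/20}^\infty u|K|\,du\lesssim n/N$.

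Since $\int_{\tau-1}^\tau\cos2\pi\sigma\,\sin2\pi(\sigma-u)\,d\sigma=-\frac12\sin2\pi u$, it follows that

$$\partial_\epsilon\bar J(1,\tau)=2\pi\theta\int u\kappa(u)\sin^2(2\pi u)\,du+o(\theta)=(\pi+o(1))\theta.$$

Here $\int u\kappa\,du\to1$ by (19), and $\int u\kappa(u)\cos4\pi u\,du=O(1/n)$ by integration by parts.

By (25), $\epsilon^*(\tau)-1=(\pi/2+o(1))\theta\ge3\rho$. Together with (21), this gives $|\epsilon(\tau)-\epsilon^*(\tau)|\ge2\rho$ on $[0.7N,0.8N)$, and (13) follows. ∎
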